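\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{case}{Case}

\title{A Short Proof of the Risk Bound for\\ Prior Adaptive Semi-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Phenotyping from electronic health records (EHR) often starts from a few chart-reviewed labels and many unlabeled records that carry a surrogate of the disease status. The prior adaptive semi-supervised (PASS) estimator of Zhang, Liu, Neykov and Cai learns a direction from the surrogate and shrinks a high dimensional logistic regression towards it. Its main guarantee is an oracle inequality for the excess risk and two prediction errors. We give a short proof that covers both stages of the procedure. It consists of two lemmas and one comparison on the boundary of a convex set, and it quotes only Bernstein's inequality and the contraction principle. The excess risk bound obtained is $3$ times the oracle risk instead of $64$ times, and the failure probability is $4\epsilon$ instead of $10\epsilon$. Our regularity conditions are stated in full. They follow the description in the original article, whose supplementary list of assumptions we could not consult.
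\end{abstract}

\section{Introduction}

A disease label in an EHR study requires a manual review of the patient's chart, so labels are scarce. Surrogates such as counts of billing codes are recorded for everyone. \citet{zhang2022} exploit this with the PASS estimator. It first regresses the surrogate on the features by the adaptive LASSO \citep{zou2006}. It then fits a logistic model to the labeled records, penalizing the weighted $\ell_1$ distance from the coefficient vector to the line spanned by the first fit. Their Theorem~1 shows that PASS gains from a good surrogate and is protected against a poor one.\footnote{Numbered references to that paper follow arXiv:2003.11744.}

Oracle inequalities for penalized convex losses have a well established proof \citep{vandegeer2008,buhlmann2011}. A local empirical process is bounded by symmetrization, contraction and a concentration inequality for suprema. A case analysis is then carried out for a convex combination of the estimator and the oracle, and repeated for the estimator itself. \citet{alquier2019} treat general Lipschitz losses with a norm penalty. \citet{chinot2020} simplify that analysis by a homogeneity argument that needs curvature only locally. These results do not apply directly to PASS, which has an estimated covariate, unpenalized coefficients, three penalty scales and an exactly collinear design.

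In this paper, we prove the PASS bound in a few steps.
\begin{enumerate}
\item We use coordinates built on the population direction. The loss is then free of the first-stage estimate, whose whole effect is accounted for by the triangle inequality.
\item We localize with one convex function, the excess risk plus half a weighted $\ell_1$ distance. A single comparison on one of its level sets gives all three conclusions, with no second pass.
\item We apply the contraction principle with a hinge function. This treats the three penalty scales and unbounded features together, with no truncation and no concentration inequality for suprema.
\item We analyze the initial and adaptive LASSO fits by the same calculation, without inverting a sample Gram matrix.
\end{enumerate}

The ingredients have precedents. Localization by convexity is taken from \citet{vandegeer2008}. The closest argument to ours is that of \citet{chinot2020}, who also use the excess risk to define neighborhoods. Sublevel sets of risk plus penalty appear in \citet{vandegeer2017}, and hinge functions are used to turn convex comparisons into tail bounds by \citet{panchenko2003}. Our first stage adapts the restricted eigenvalue calculation of \citet{bickel2009} and the projection argument for variable selection in \citet[Chapter~7]{buhlmann2011}; see \citet{zhou2009} for the adaptive LASSO under such conditions. What we contribute is the short route through these ideas.

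The comparison with \citet{zhang2022} has one limitation. Their assumptions (A1)--(A8) and their proof, whose lemmas run at least to Lemma~S8, are in a supplement that we could not consult. We keep their estimator, oracle risk and conclusions, and work under the explicit conditions (B1)--(B6) below. These are of the kinds listed in their Remark~2, but we have not verified that (A1)--(A8) imply them. Likewise, the four simplifications above are measured against the standard argument, not against the text of that supplement.

Section~2 recalls the estimator and introduces the new coordinates. Section~3 states the result, and Section~4 discusses it. The Supplementary Materials at the end of this paper contain the complete proof.

\section{Methodology}

\subsection{Setup}

Let $(Y_i,S_i,X_i)$, $i=1,\dots,N$, be independent copies of $(Y,S,X)$, with label $Y\in\{0,1\}$, surrogate $S\in\mathbb{R}$ and features $X\in\mathbb{R}^p$. The label is seen only for $i\le n$. We write $\PP_n$ and $\PP_N$ for averages over the first $n$ and over all $N$ records. In a risk, $\E$ averages over a new record with the estimates held fixed. The vector $v_{\mathcal J}$ agrees with $v$ on $\mathcal J$ and is zero elsewhere. Put $\pi(t)=e^t/(1+e^t)$ and $\ell(y,t)=-yt+\log(1+e^t)$.

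\subsection{Model Assumptions}

The label follows the logistic model
\begin{equation}
\Pr(Y=1\mid S,X)=\pi(\zeta_0+S\gamma_0+X^\top\beta_0). \tag{$\mathcal M_Y$}\label{model}
\end{equation}
Let $U=(X^\top,1)^\top$, and let $\xi^*=(\alpha^{*\top},\tau^*)^\top$ minimize $\E(S-U^\top\xi)^2$. Write $\cA^*=\supp(\alpha^*)$ and $q^*=|\cA^*|\ge1$. The single index model for $S$, which motivates the method, is not needed in the proof.

\subsection{The PASS Estimator}

For weights $c_j\in(0,\infty]$, consider the problem
\begin{equation}\label{eq:lasso}
\min_{\alpha,\tau}\ \PP_N(S-\tau-X^\top\alpha)^2+\sum_{j=1}^p c_j|\alpha_j|,
\end{equation}
with $\infty\cdot0=0$. The initial estimate $\wh\alpha_{\init}$ uses $c_j=\mu_{\init}$. The adaptive estimate $\wh\alpha$ uses $c_j=\mu|\wh\alpha_{\init,j}|^{-\nu}$, where $\nu>0$. With $\wh\cA=\supp(\wh\alpha)$, the PASS estimator $(\wh\beta,\wh\rho,\wh\gamma,\wh\zeta)$ is a solution of
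\begin{equation}\label{eq:pass}
\min_{\beta,\rho,\gamma,\zeta}\ \PP_n\ell(Y,\zeta+S\gamma+X^\top\beta)
+\lambda_1\|(\beta-\rho\wh\alpha)_{\wh\cA}\|_1+\lambda_2\|\beta_{\wh\cA^c}\|_1 .
\end{equation}
For $Z_\alpha=(X^\top,X^\top\alpha,S,1)^\top$, its linear predictor is $Z_{\wh\alpha}^\top\wh\theta$, where $\wh\theta=((\wh\beta-\wh\rho\,\wh\alpha)^\top,\wh\rho,\wh\gamma,\wh\zeta)^\top$.

\subsection{Re-parametrization}\label{sec:repar}

Put $Z=Z_{\alpha^*}$. Substitute $\beta=\delta+\rho\alpha^*$ in \eqref{eq:pass}, and write $\theta=(\delta^\top,\rho,\gamma,\zeta)^\top$ and $\ell_\theta=\ell(Y,Z^\top\theta)$. When $\wh\cA=\cA^*$, the objective becomes the convex function
\begin{equation}\label{eq:F}
F(\theta)=\PP_n\ell_\theta+J\{\delta-\rho(\wh\alpha-\alpha^*)\},
\qquad J(\delta)=\lambda_1\|\delta_{\cA^*}\|_1+\lambda_2\|\delta_{\cA^{*c}}\|_1 .
\end{equation}
The substitution is a linear bijection. Each solution of \eqref{eq:pass} thus corresponds to a minimizer $\wt\theta$ of $F$, and
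\begin{equation}\label{eq:same}
Z^\top\wt\theta=Z_{\wh\alpha}^\top\wh\theta .
\end{equation}

\section{Theoretical Properties}

\subsection{Notations}

We follow the notation of \citet{zhang2022}. Call $V$ sub-Gaussian($B^2$) if $\E e^{t|V|}\le2e^{t^2B^2/2}$ for every $t>0$; this includes the case $|V|\le B$. Let $K=\E UU^\top$, $G=\E ZZ^\top$ and $\|v\|_G=(v^\top Gv)^{1/2}$. Fix $\theta_0$ with $Z^\top\theta_0=\zeta_0+S\gamma_0+X^\top\beta_0$. The excess risk
\[
R(\theta)=\E\ell_\theta-\E\ell_{\theta_0}
\]
is convex, and it is nonnegative by \eqref{model}.

Fix $\epsilon\in(0,1/4)$; for larger $\epsilon$ the probability statements below are empty. The positive constants $B$, $\varphi$ and $\varpi$ are specified in Section~\ref{sec:main}. Define
\begin{gather*}
\lambda(d)=36B\{\log(2d/\epsilon)/n\}^{1/2},\qquad \lambda_0=\lambda(3),\qquad \Delta_\alpha=2\mu_{\init}q^*/\varphi^2,\\
\Omega(\theta)=\lambda_0(|\rho|+|\gamma|+|\zeta|)+J(\delta)=\sum_{j=1}^{p+3}w_j|\theta_j| .
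\end{gather*}
Let $\overline\cP=\{p+1,p+2,p+3\}$. A triple $(\theta,\cS_+,\cS_-)$ is \emph{admissible} if $\cS_+$ and $\cS_-$ partition $\supp(\theta)\cup\overline\cP$ and $\cS_+\supseteq\overline\cP$. Its oracle risk is
\begin{equation}\label{eq:oracle}
\sE(\theta,\cS_+,\cS_-)=R(\theta)+256\frac{\kappa(\cS_+)^2|\cS_+|}{\varpi\psi(\cS_+)}
+8\Omega(\theta_{\cS_-})+8\lambda_1\Delta_\alpha|\rho| .
\end{equation}
Here $\kappa(\cS_+)$ equals $\lambda_0$ if $\cS_+=\overline\cP$, equals $+\infty$ if $\cS_+$ meets $\cA^*$, and equals $\lambda_2$ otherwise, while
\[
\psi(\cS_+)=\inf\bigl\{\|v\|_G^2/\|v_{\cS_+}\|_2^2:\ v\ne0,\ \Omega(v_{\cS_+^c})\le3\Omega(v_{\cS_+})\bigr\}.
\]
The original definition of $\psi$ is printed with $\cS_-$ in place of $\cS_+^c$. Since $\cS_-\subseteq\cS_+^c$, our version can only decrease $\sE$, so our bounds imply those with the printed version.

The oracle of \citet{zhang2022} minimizes $\sE$ over admissible triples with $\|\theta-\theta_0\|_G\le\sigma$, for a given radius $\sigma$. We do not use minimality. From now on $(\theta^*,\cS_+^*,\cS_-^*)$ is \emph{any} nonrandom admissible triple whose oracle risk $\sE^*$ is finite. Define
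\[
D(\theta)=R(\theta)+\tfrac12\Omega(\theta-\theta^*),\qquad \cN=\{\theta:D(\theta)\le3\sE^*\}.
\]

\subsection{Main result}\label{sec:main}

Let $\cQ=\cA^*\cup\{p+1\}$ index the active coordinates of $U$, and let $\alpha_{\min}=\min_{j\in\cA^*}|\alpha_j^*|$. We use the following conditions.
\begin{itemize}
\item[(B1)] \emph{Tails.} Each coordinate of $Z$ is sub-Gaussian($B^2$), and $S-U^\top\xi^*$ is sub-Gaussian($B_S^2$) for some $B_S>0$.
\item[(B2)] \emph{Design.} $v^\top Kv\ge\varphi^2\|v_\cQ\|_2^2$ whenever $\|v_{\cQ^c}\|_1\le3\|v_\cQ\|_1$.
\item[(B3)] \emph{First-stage sample size.} With $L=\log\{(p+3)^2/\epsilon\}$ and $r_N=4(2L/N)^{1/2}+2L/N$,
\[
24q^*B^2r_N\le\varphi^2\quad\text{and}\quad\mu_{\init}\ge4BB_Sr_N .
\]
\item[(B4)] \emph{Signal strength.} $\alpha_{\min}>\Delta_\alpha$ and
\[
(2M+1)\Delta_\alpha^\nu\le\mu/\mu_{\init}\le(\alpha_{\min}-\Delta_\alpha)^\nu,
\]
where $M=\max_{j\notin\cQ}\|K_{\cQ\cQ}^{-1}K_{\cQ j}\|_1$, or $M=0$ if $q^*=p$. The inverse exists by (B2).
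\item[(B5)] \emph{Second-stage tuning.} $\lambda(q^*)\le\lambda_1\le\lambda_0/\Delta_\alpha$ and $\lambda_2\ge\lambda(\max\{p-q^*,3\})$.
\item[(B6)] \emph{Local curvature.} $R(\theta)\ge\varpi\|\theta-\theta_0\|_G^2/16$ for all $\theta\in\cN$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume \eqref{model} and (B1)--(B6). With probability at least $1-4\epsilon$, problem \eqref{eq:pass} has a solution, and every solution satisfies
\begin{alignat*}{2}
&\text{Excess risk:}\quad&\E\ell(Y,Z_{\wh\alpha}^\top\wh\theta)-\E\ell(Y,Z_{\alpha^*}^\top\theta_0)&\le3\sE^*,\\
&\text{Linear prediction error:}\quad&\E(Z_{\wh\alpha}^\top\wh\theta-Z_{\alpha^*}^\top\theta_0)^2&\le48\sE^*/\varpi,\\
&\text{Probability prediction error:}\quad&\E\{\pi(Z_{\wh\alpha}^\top\wh\theta)-\pi(Z_{\alpha^*}^\top\theta_0)\}^2&\le3\sE^*/\varpi .
\end{alignat*}
In particular, at the oracle triple and with $\Xi=64\sE^*$, the bounds $\Xi$, $\Xi/\varpi$ and $\Xi/\varpi$ of \citet[Theorem~1]{zhang2022} hold with probability at least $1-10\epsilon$.
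\end{theorem}

\begin{remark}
Condition (B6) follows from the usual margin and sample size conditions. Suppose that $R(\theta)\ge c\|\theta-\theta_0\|_G^2$ on the ball $\|\theta-\theta_0\|_G\le\sigma$, with $c\ge\varpi/16$. By convexity, $R>c\sigma^2$ outside the ball. Hence (B6) holds if $3\sE^*\le c\sigma^2$, and in particular if $\Xi\le\varpi\sigma^2$.

For example, let $H$ be the Hessian of $R$ at $\theta_0$. If $H\succeq\varpi G$ and $\E|Z^\top v|^3\le C\|v\|_G^3$ for all $v$, then Taylor's formula and $|\pi''|\le1/10$ give
\[
R(\theta_0+v)\ge\varpi\|v\|_G^2/2-C\|v\|_G^3/60 ,
\]
so one may take $c=\varpi/4$ and $\sigma=15\varpi/C$. Some restriction on $n$ is unavoidable: with probability at least $2^{1-n}$ all labels agree, and then \eqref{eq:pass} has no solution.
\end{remark}

\begin{remark}
The lower bounds in (B5) have the orders $\{\log(q^*)/n\}^{1/2}$ and $\{\log(p)/n\}^{1/2}$ used by \citet{zhang2022}. Under their normalization $\|\alpha^*\|_2=1$, condition (B4) gives $\Delta_\alpha\le\alpha_{\min}/2\le1/(2\sqrt{q^*})$. Since $\lambda(q^*)\le\sqrt{q^*}\lambda_0$, the upper bound on $\lambda_1$ is then automatic for $\lambda_1=\lambda(q^*)$.

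No irrepresentable condition is imposed, as $M$ may exceed one. Indeed, $x=K_{\cQ\cQ}^{-1}K_{\cQ j}$ satisfies $\varphi^2\|x\|_2^2\le x^\top K_{\cQ\cQ}x\le K_{jj}$, so (B2) alone gives $M\le\{(q^*+1)\max_jK_{jj}\}^{1/2}/\varphi$.
\end{remark}

\subsection{Specific Cases}

The three regimes described by \citet{zhang2022} correspond to three choices of $\theta^*$ with $R(\theta^*)=0$. In each of them the excess risk is at most $3\sE^*$, provided that the conditions hold for the chosen triple.

\begin{case}
If $\beta_0=\rho\alpha^*$, take $\delta^*=0$, $\rho^*=\rho$ and $\cS_+^*=\overline\cP$. Then $\sE^*=768\lambda_0^2/\{\varpi\psi(\overline\cP)\}+8\lambda_1\Delta_\alpha|\rho|$. The first term is a parametric rate, and the second is the cost of estimating $\alpha^*$.
\end{case}

\begin{case}
If only $\supp(\beta_0)\subseteq\cA^*$ is known, take $\delta^*=\beta_0-\rho\alpha^*$ for any $\rho$. This adds $8\lambda_1\|\beta_0-\rho\alpha^*\|_1$ to the previous value, a term that involves $\log q^*$ and not $\log p$.
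\end{case}

\begin{case}
If $\supp(\beta_0)$ misses $\cA^*$, take $\delta^*=\beta_0$, $\rho^*=0$ and $\cS_+^*=\overline\cP\cup\supp(\beta_0)$. Then $\sE^*\le256\lambda_2^2|\cS_+^*|/\{\varpi\psi(\cS_+^*)\}$, the rate of the supervised LASSO.
\end{case}

\section{Discussion}

The two stages of the proof meet only in the event
\begin{equation}\label{eq:pilot}
\wh\cA=\cA^*\quad\text{and}\quad\|\wh\alpha-\alpha^*\|_1\le\Delta_\alpha .
\end{equation}
The empirical process of the second stage does not involve $\wh\alpha$. The labeled records may therefore be reused in the first stage, and the adaptive LASSO may be replaced by any other estimator. Conditions (B2)--(B4) serve only to establish \eqref{eq:pilot}. Any other first-stage conditions that give \eqref{eq:pilot} with probability at least $1-7\epsilon$ yield the same three bounds with probability at least $1-10\epsilon$.

The collinearity of $Z$ needs no separate treatment. The set $\cN$ is compact because $\Omega$ is a norm, even though $G$ is singular, and the proof uses $\|\cdot\|_G$ only as a seminorm.

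\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries}

We quote two textbook inequalities.

\medskip\noindent\emph{Bernstein's inequality} \citep[Theorem~2.10]{boucheron2013}. If $\E|V|^k\le k!\,s^2c^{k-2}/2$ for all integers $k\ge2$, then the mean of $N$ independent copies of $V$ is within $s(2L/N)^{1/2}+cL/N$ of $\E V$ with probability at least $1-2e^{-L}$.

\medskip\noindent\emph{Contraction principle} (\citealp[proof of Theorem~4.12]{ledoux1991}; \citealp[Theorem~11.6]{boucheron2013}). Let $s_1,\dots,s_n$ be independent uniform signs, and let $\phi_i$ be $1$-Lipschitz functions with $\phi_i(0)=0$. For bounded $\mathcal T\subset\mathbb{R}^n$ and convex nondecreasing $\Psi$,
\[
\E\Psi\Bigl\{\sup_{t\in\mathcal T}\sum_is_i\phi_i(t_i)\Bigr\}\le\E\Psi\Bigl(\sup_{t\in\mathcal T}\sum_is_it_i\Bigr).
\]

If $V$ is sub-Gaussian($B^2$), Chernoff's bound gives $\Pr(|V|>x)\le2e^{-x^2/(2B^2)}$. Integration gives the first inequality below, and the second follows from it because $(2k)!\ge2(k!)^2$:
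\begin{equation}\label{eq:moments}
\E V^{2k}\le2\,k!\,(2B^2)^k\quad(k\ge1),\qquad \E\cosh(tV)\le e^{2B^2t^2}\quad(t\in\mathbb{R}).
\end{equation}

\subsection{Two lemmas}

\begin{lemma}\label{lem:first}
Under (B1)--(B4), the event \eqref{eq:pilot} has probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Write $m=\mu_{\init}$, $\wh K=\PP_NUU^\top$ and $g=\PP_NU(S-U^\top\xi^*)$; note that $\E g=0$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality, a product of sub-Gaussian($B_1^2$) and sub-Gaussian($B_2^2$) variables has $k$th absolute moment at most $2\,k!\,(2B_1B_2)^k$. Apply Bernstein's inequality, with $c=2B_1B_2$ and $s=2c$, to the $(p+1)(p+4)/2$ distinct entries of $g$ and $\wh K$. By (B3), with probability at least $1-\epsilon$,
\begin{equation}\label{eq:event}
2\|g\|_\infty\le\frac m2,\qquad 2\max_{j,k}|\wh K_{jk}-K_{jk}|\le\frac{\varphi^2}{12q^*}=\frac{m}{6\Delta_\alpha}.
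\end{equation}
The rest of the proof is deterministic.

\emph{Estimation.} Take any weights with $c_j\le m$ on $\cA^*$ and $c_j\ge m$ off $\cA^*$, and let $\xi^*+v$ solve \eqref{eq:lasso}. The optimality conditions for the negative gradient $z=2g-2\wh Kv$ give
\begin{equation}\label{eq:kkt}
z_{p+1}=0,\qquad |z_j|\le m\quad(j\in\cA^*),\qquad z_jv_j=c_j|v_j|\quad(j\notin\cQ).
\end{equation}
Hence $m\|v_{\cQ^c}\|_1-m\|v_{\cA^*}\|_1\le z^\top v\le m\|v\|_1/2-2v^\top\wh Kv$. Rearranging,
\begin{equation}\label{eq:basic}
2v^\top\wh Kv+\frac m2\|v\|_1\le m(2\|v_{\cA^*}\|_1+|v_{p+1}|).
\end{equation}
We claim that $\|v\|_1<\Delta_\alpha$. Since $\wh K\succeq0$, inequality \eqref{eq:basic} survives multiplication of $v$ by any $t\in(0,1]$. It therefore suffices to show that no vector with $\|v\|_1=\Delta_\alpha$ satisfies it. Such a vector would have $\|v\|_1\le4\|v_\cQ\|_1$, so (B2) would apply. With $x=\|v_\cQ\|_2$, the right side of \eqref{eq:basic} is at most $m(4q^*+1)^{1/2}x\le m(5q^*)^{1/2}x$. Using \eqref{eq:event}, we would obtain
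\[
\frac{m\Delta_\alpha}2\le m(5q^*)^{1/2}x-2\varphi^2x^2+\frac{m\Delta_\alpha}6
\le\frac{5q^*m^2}{8\varphi^2}+\frac{m\Delta_\alpha}6=\frac{23}{48}m\Delta_\alpha ,
\]
which is false. This proves the claim.

The claim applies to the initial fit. By (B4), the adaptive weights then satisfy $c_j\le m$ on $\cA^*$ and $c_j\ge(2M+1)m$ off $\cA^*$, so it applies to the adaptive fit too. Thus $\|\wh\alpha-\alpha^*\|_1<\Delta_\alpha<\alpha_{\min}$, and $\wh\cA\supseteq\cA^*$.

\emph{Selection.} Let $v$ and $z$ belong to the adaptive fit, and put $y=\|v_{\cQ^c}\|_1$. Let $u$ be the vector with $u_{\cQ^c}=v_{\cQ^c}$ and $(Ku)_\cQ=0$. By the definition of $M$, we have $\|u_\cQ\|_1\le My$. Since $v-u$ is supported on $\cQ$, we also have $u^\top Kv=u^\top Ku\ge0$. Now \eqref{eq:kkt} bounds $z^\top u$ from below and \eqref{eq:event} bounds it from above:
\[
(2M+1)my-Mmy\le z^\top u\le2g^\top u-2u^\top(\wh K-K)v\le\Bigl(\frac12+\frac16\Bigr)m(M+1)y .
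\]
The left side equals $m(M+1)y$. Hence $y=0$, and $\wh\cA=\cA^*$.
\end{proof}

\begin{lemma}\label{lem:second}
Under (B1) and (B5), for each fixed $r>0$, with probability at least $1-3\epsilon$,
\[
V:=\sup_{\Omega(v)\le r}(\E-\PP_n)(\ell_{\theta^*+v}-\ell_{\theta^*})\le r/4 .
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=\max(x-1/6,0)$. Take independent uniform signs $s_i$, independent of the data, and put $T=\max_j|n^{-1}\sum_{i\le n}s_iZ_{ij}|/w_j$. The functions $\phi_i(t)=\ell(Y_i,Z_i^\top\theta^*+t)-\ell(Y_i,Z_i^\top\theta^*)$ are $1$-Lipschitz and vanish at zero. We have
\[
\E\Psi(V/r)\le\E\Psi\Bigl\{\frac2{rn}\sup_{\Omega(v)\le r}\sum_{i\le n}s_i\phi_i(Z_i^\top v)\Bigr\}\le\E\Psi(2T).
\]
The first step is symmetrization: replace the expectation in $V$ by an independent sample using Jensen's inequality, swap the paired records according to the signs, and separate the two samples by convexity of $\Psi$. The second step is the contraction principle, applied conditionally on the data.

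The coordinates form three blocks, on which $w_j$ equals $\lambda_0$, $\lambda_1$ and $\lambda_2$. By (B5), $w_j\ge36B(L_j/n)^{1/2}$ with $L_j=\log(2d_j/\epsilon)\ge1$, where $d_j$ is the size of the block containing $j$. Note that $\sum_j2e^{-L_j}\le3\epsilon$. For $x\ge1/6$ we have $36x^2\ge1+12(x-1/6)$, so \eqref{eq:moments} and Chernoff's bound give
\[
\Pr(2T>x)\le\sum_j2\exp\Bigl(-\frac{nw_j^2x^2}{32B^2}\Bigr)\le\sum_j2e^{-36L_jx^2}\le3\epsilon\,e^{-12(x-1/6)} .
\]
Integrating over $x\ge1/6$ yields $\E\Psi(2T)\le\epsilon/4$. Since $\Psi(1/4)=1/12$, Markov's inequality gives $\Pr(V>r/4)\le3\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the intersection of the events in Lemma~\ref{lem:first} and in Lemma~\ref{lem:second} with $r=6\sE^*$. It has probability at least $1-4\epsilon$. Put
\[
\Gamma=\frac{\kappa(\cS_+^*)^2|\cS_+^*|}{\varpi\psi(\cS_+^*)}>0 .
\]
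Since $D(\theta^*)=R(\theta^*)\le\sE^*$, the point $\theta^*$ is interior to $\cN$. We show that
\begin{equation}\label{eq:boundary}
F(\theta)>F(\theta^*)\quad\text{whenever}\quad D(\theta)=3\sE^* .
\end{equation}
Fix such a $\theta$. Let $v=\theta-\theta^*$, $a=\Omega(v_{\cS_+^*})$ and $b=\Omega(v)-a$, so that $R(\theta)+(a+b)/2=3\sE^*$.

\emph{The loss.} As $R\ge0$, we have $\Omega(v)\le6\sE^*$, and Lemma~\ref{lem:second} gives
\[
\PP_n(\ell_\theta-\ell_{\theta^*})\ge R(\theta)-R(\theta^*)-\tfrac32\sE^* .
\]

\emph{The penalty.} By \eqref{eq:pilot} and (B5), $J(\wh\alpha-\alpha^*)\le\lambda_1\Delta_\alpha\le\lambda_0$. The penalty in \eqref{eq:F} at $\theta$, minus its value at $\theta^*$, is therefore at least
\begin{align*}
J(\delta)-J(\delta^*)-\lambda_1\Delta_\alpha(|\rho|+|\rho^*|)
&\ge J(\delta)-J(\delta^*)-\lambda_0|\rho-\rho^*|-2\lambda_1\Delta_\alpha|\rho^*|\\
&\ge b-a-2\Omega(\theta^*_{\cS_-^*})-2\lambda_1\Delta_\alpha|\rho^*| .
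\end{align*}
The last step uses $|\delta_j|-|\delta_j^*|\ge-|v_j|$ on $\cS_+^*$ and $|\delta_j|-|\delta_j^*|\ge|v_j|-2|\delta_j^*|$ off $\cS_+^*$. The term $\lambda_0|\rho-\rho^*|$ is one of the summands of $a$, because $\overline\cP\subseteq\cS_+^*$.

\emph{The comparison.} By \eqref{eq:oracle}, $R(\theta^*)+2\Omega(\theta^*_{\cS_-^*})+2\lambda_1\Delta_\alpha|\rho^*|\le\sE^*-256\Gamma$. Adding the two bounds and substituting for $R(\theta)$ gives
\[
F(\theta)-F(\theta^*)\ge\tfrac12\sE^*+256\Gamma-\tfrac12(3a-b).
\]
This is positive if $b>3a$. If $b\le3a$, then $v$ lies in the cone that defines $\psi(\cS_+^*)$. The weights on $\cS_+^*$ are at most $\kappa(\cS_+^*)$, since $\lambda_2\ge\lambda_0$. Moreover, by (B6), both $\theta$ and $\theta^*$ are within $(48\sE^*/\varpi)^{1/2}$ of $\theta_0$ in $\|\cdot\|_G$. Therefore
\[
a\le\kappa(\cS_+^*)|\cS_+^*|^{1/2}\|v_{\cS_+^*}\|_2\le(\varpi\Gamma)^{1/2}\|v\|_G\le8(3\Gamma\sE^*)^{1/2}.
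\]
It follows that $\frac32a\le12(3\Gamma\sE^*)^{1/2}\le\frac12\sE^*+216\Gamma$, so $F(\theta)-F(\theta^*)\ge40\Gamma>0$. This proves \eqref{eq:boundary}.

\emph{Conclusion.} The segment from $\theta^*$ to any point outside $\cN$ crosses $\{D=3\sE^*\}$. By \eqref{eq:boundary} and convexity, $F>F(\theta^*)$ outside the compact set $\cN$. Hence $F$ attains its minimum, and every minimizer $\wt\theta$ lies in $\cN$. This gives $R(\wt\theta)\le3\sE^*$ and, by (B6), $\|\wt\theta-\theta_0\|_G^2\le48\sE^*/\varpi$. In view of \eqref{eq:same}, these are the first two bounds. The third follows from the second because $\pi$ is $\frac14$-Lipschitz. \qed

\end{document}
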